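\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{deff}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Lp}{\mathcal{L}_p}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\normalsize\textbf{PERMANENT ENLARGEMENT OF INTER-EVENT TIMES UNDER A GUARANTEED $\mathcal{L}_p$-GAIN: RANDOMIZED DESIGN AND EXACT LIMITS FOR LINEAR PLANTS}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
An event-triggered loop with a guaranteed $\Lp$-gain can be tuned to have long inter-event times on a finite initial interval. This paper asks whether the inter-event times can instead become long after some finite time and stay long forever. We propose a randomized mechanism that uses the past of the disturbance. Its gain bound and minimum inter-event time hold for every outcome of its random draws, and for each fixed $\Lp$ disturbance it ends in a slow sampling mode with a guaranteed probability. For linear plants stabilizable with period $\tau$, for $1<p<\infty$, and for any required gain $\mu_d$ above the analog optimum, we determine the supremum of the guaranteed probability that all but finitely many events lie on the grid $\tau\mathbb{Z}$. For stable plants we do the same for the probability that the events stop. With a matched disturbance and no input penalty the answer is $\min\{1,(\mu_d/\mu_\tau)^p\}$, where $\mu_\tau$ is the best gain of the slow mode alone. Every deterministic design fails for some disturbance when $\mu_d<\mu_\tau$. For long inter-event times not tied to a grid, we give an upper bound that is sharp up to a constant factor for integrator chains.
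\end{abstract}

\section{Introduction}
Event-triggered control updates the actuator only when a condition on the measured signals calls for it (\cite{tabuada,Girard}). Under disturbances, a design has to secure both an input-output bound and a positive minimum inter-event time (MIET), and simple rules may fail to give the latter (\cite{Borgers}). Designs that guarantee an $\Lp$-gain together with a positive MIET are given in \cite{Dolk,GM}.

Ghodrat and Marquez \cite{GM}, continuing \cite{GMlocal}, add a further feature. Their threshold can be tuned so that the inter-event times reach a prescribed value, within a certain range, on any prescribed interval $[0,T^\circ]$ (\cite[Theorem 2]{GM}). They point out that this does not cover $t>T^\circ$. Yet an $\Lp$ disturbance has finite energy, and almost none of it is left at large times. This suggests the following question. \emph{Can the enlargement be placed at the other end of the time axis, so that for every $\Lp$ disturbance the loop eventually samples slowly forever, or stops sampling?}

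The question is of interest when slow sampling alone violates the required gain, and the closest known results point to a negative answer. For signal-independent sampling, the best $\mathcal{H}_\infty$ level is set by the longest sampling interval \cite{Mirkin}. Event-triggered policies can match the gain of periodic control without transmitting more often \cite{Balaghi}. However, Antunes and Hespanha \cite{AH} show in discrete time, under regularity assumptions, that no deterministic policy improves on that gain while having a smaller average rate for every $\ell_2$ disturbance.

\emph{Statement of contributions:}
We show that the answer is a probability, and we compute it. The idea is simple. If time is cut into rounds, each of which consumes at least a fixed amount of disturbance energy, then there is a last round, and it never ends. The controller cannot recognize this round, but it can toss a coin at the start of every round. The results are as follows.

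\emph{Design.} For a nonlinear plant with suitable slow, fast and safe sampling modes, a gain bound that holds only on average over a coin toss is turned into one that holds for every outcome, with zero bias and a uniform MIET. For each fixed disturbance, the loop ends in the slow mode with at least the probability of the coin (Theorem \ref{thm_design}). This applies to the plants of \cite{GM} under additional global bounds on their data (Corollary \ref{cor_nl}).

\emph{Exact limit.} For linear plants and $1<p<\infty$, this construction approaches the best probability of ending on a prescribed periodic grid, or in silence. That probability is determined by a deterministic gain problem for two copies of the plant (Theorem \ref{thm_exact}). The converse covers all causal zero-order hold designs with a positive MIET and a finite gain to the state and input, whatever their memory, randomization and bias.

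\emph{Arbitrary spacing.} If late events only have to be $\tau$ apart, we obtain an explicit upper bound for linear plants (Theorem \ref{thm_free}). We do not obtain an exact formula in this case.

\textit{Notation.}
$\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_p$ is the norm of $\Lp=\Lp[0,\infty)$ with $1\le p<\infty$, and $\one_S$ is the indicator of $S$. Probability and expectation are $\PP$ and $\EE$. The letter $C$ denotes constants that may change from line to line.

\section{Event-triggered control system}
Consider the plant
\begin{equation}\label{plant}
\dot\xi=f(\xi,d)+g(\xi)u,\qquad z=h(\xi,d),\qquad \xi(0)=\xi_0,
\end{equation}
with locally Lipschitz $f,g,h$, control input $u$ and disturbance $d\in\Lp$. Fix an input weight $\rho\ge0$; the setting of \cite{GM} is $\rho=0$. We write
\[
\chi=(\xi,u),\qquad \ell=\|z\|^p+\rho\|u\|^p,\qquad J(s,t)=\int_s^t\ell,\qquad E(s,t)=\int_s^t\|d\|^p .
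\]

A \emph{design} consists of a probability space of seeds $\omega$ and a rule producing a right-continuous, piecewise constant input $u$. The value $u(t)$ is determined by $\omega$, $\xi_0$ and $d|_{[0,t]}$, and is measurable in $\omega$. The \emph{events} are the jumps of $u$. A design is \emph{deterministic} if it does not depend on $\omega$. Note that a design may use the past of $d$. This can be recovered from the past of $\xi$ and $u$ whenever $f(\xi,\cdot)$ is injective for all $\xi$.

\begin{deff}\label{def_adm}
A design is admissible at level $\mu_d>0$ if there are constants $\tau_m,\bar c>0$, $\eta\ge0$ and a function $\beta\ge0$ with $\beta(0)=0$ such that, for all $\omega$, $\xi_0$, $d\in\Lp$ and $t\ge0$, the events are at least $\tau_m$ apart and
\begin{align}
J(0,t)&\le\mu_d^pE(0,t)+\beta(\xi_0)+\eta,\label{gain}\\
\int_0^t\|\chi\|^p&\le\bar c\,\big(E(0,t)+\beta(\xi_0)+\eta\big).\label{internal}
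\end{align}
It has zero bias if $\eta=0$.
\end{deff}
For $\rho=0$, (\ref{gain}) is the gain condition of \cite{GM}. Condition (\ref{internal}) expresses internal stability.

Let $\tau\in(0,\infty]$. An event is called \emph{extra} if it does not lie in $\tau\mathbb{Z}$. When $\tau=\infty$, every event is extra. One may think of a loop that owns a network slot every $\tau$ seconds and has to request any other transmission. The quantity we study is
\begin{equation}\label{Theta}
\Theta_\tau(\mu_d)=\sup\ \inf_{\xi_0,\;d\in\Lp}\PP(\text{there are finitely many extra events}),
\end{equation}
where the supremum is over the designs admissible at level $\mu_d$, and is $0$ if there are none. For finite $\tau$ we define $\Theta^{\rm free}_\tau(\mu_d)$ in the same way, from the property that only finitely many inter-event times are shorter than $\tau$. Clearly $\Theta_\tau\le\Theta^{\rm free}_\tau$.

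\begin{rmk}
In (\ref{Theta}) the disturbance is fixed before the seed is drawn. Admissibility needs no such independence, since it is required for every pair $(\omega,d)$.
\end{rmk}

\section{Event-triggering mechanism}\label{sec_etm}
Fix a clock period $\tau_m$ and call the points of $\tau_m\mathbb{Z}$ \emph{ticks}. A \emph{mode} is a deterministic causal rule that can be started at any time $s$ from any $\chi(s)$, and that changes $u$ only at ticks later than $s$. We use a slow mode $0$, a fast mode $1$ and a safe mode $2$; the last two may coincide. Let $\chi_i$ and $J_i(s,t)$ be the trajectory and the cost of mode $i$ started at $s$, and put
\[
U_i(s,t)=\sum_{k\ge0}\sup\big\{\|\chi_i(t')\|^p:\ t'\in[s,t]\cap[k,k+1)\big\},\qquad\sup\emptyset=0 .
\]
This quantity bounds both the supremum and the integral of $\|\chi_i\|^p$ over $[s,t]$.

\begin{assumption}\label{ass_modes}
There are $\theta\in(0,1)$, $\bar\mu\ge0$ and $c\ge1$ such that, for all $s$, $\chi(s)$ and $d\in\Lp$, the three trajectories exist for all $t\ge s$ and satisfy
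\begin{itemize}
\item[(i)] $U_i(s,t)+J_i(s,t)\le c\,(\|\chi(s)\|^p+E(s,t))$ for $i=0,1,2$,
\item[(ii)] $\theta J_0(s,t)+(1-\theta)J_1(s,t)\le\bar\mu^pE(s,t)+c\|\chi(s)\|^p$,
\item[(iii)] $J_2(s,t)\le\bar\mu^pE(s,t)+c\|\chi(s)\|^p$.
\end{itemize}
\end{assumption}
The gain of the slow mode must be finite, but it may be much larger than $\bar\mu$.

\begin{rmk}\label{rmk_check}
By causality it suffices to check Assumption \ref{ass_modes} for $t=\infty$, since $d$ can be replaced by zero after $t$. Moreover, (i) holds for some $c$ if the $\Lp[s,\infty)$ norms of $\chi$, $\dot\xi$ and $z$ are at most $C(\|\chi(s)\|+E(s,\infty)^{1/p})$. Indeed, $\|\xi(t)\|\le\int_t^{t+1}(\|\xi\|+\|\dot\xi\|)$, while $u$ equals $u(s)$ until the first tick and is then constant on whole clock intervals.
\end{rmk}

Given $\mu_d>\bar\mu$, define
\begin{gather*}
a=\frac{\mu_d^p-\bar\mu^p}{4},\qquad \zeta=\min\Big\{1-\theta,\frac ac\Big\},\qquad \kappa=\min\Big\{1,\frac{a}{4c}\Big\},\\
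M=\Big\lceil\frac{4c^2}{a}\Big\rceil,\qquad W=\Big\lceil\frac{2^{M+2}c^2}{a}\Big\rceil,\qquad b=2^M(2c^2+\mu_d^p).
\end{gather*}
The mechanism has two dynamic variables,
\[
\dot\phi_1=\mu_d^p\|d\|^p-\ell,\quad \phi_1(0)=(c+1)\|\xi_0\|^p,\qquad\qquad \dot\phi_2=\|d\|^p .
\]
The first is the unused part of the performance bound. The second is reset to zero at the start of each round and measures the energy consumed in it.

\emph{Initialization.} Set $u(0)=0$ and run the safe mode. Let $t^*\ge0$ be the first tick at which $\phi^\circ=\|\xi_0\|^p+aE(0,t^*)$ is positive, and put
\begin{equation}\label{Delta}
\Delta=\phi^\circ\min\Big\{\frac1{4b},\ \frac{a}{b^2\ln(1/\zeta)}\Big\}.
\end{equation}
The first decision time is the first $s\ge t^*$ with $\|\chi(s)\|^p\le\kappa\Delta$.

\emph{Decision at time $s$.} If $\phi_1(s)<\phi^\circ/2$, the mechanism \emph{locks}: it restarts the safe mode and runs it forever. Otherwise it starts a \emph{round}, as follows.
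\begin{enumerate}
\item Draw $I$, $\Lambda$, $X$, independently of each other and of the past. Here $I\in\{0,1\}$ with $\PP(I=0)=\theta+\zeta$, $\Lambda$ is uniform on $\{2\Delta,4\Delta,\dots,2^M\Delta\}$, and $X$ is uniform on $\{1,\dots,W\}$.
\item Let $t[y]\le\infty$ be the first time at which $\phi_2=E(s,\cdot)$ reaches $y$. Put $\bar t=t[\Delta]+X$ and $\hat t=\min\{\bar t,t[\Lambda]\}$. Run mode $I$ from $s$ to $\hat t$.
\item Run the safe mode from $\hat t$ to the first time $s^+\ge\bar t$ with $\|\chi(s^+)\|^p\le\kappa\Delta$. This is the next decision time.
\end{enumerate}
The first times above exist because $\chi$ is right-continuous and tends to zero in the safe mode, by Assumption \ref{ass_modes}(i). If $t[\Delta]=\infty$, the round never ends and mode $I$ runs forever. Otherwise the round is \emph{completed}. Which case occurs does not depend on the draws of that round.

The level $\Lambda$ caps the loss in a round. Both $\Lambda$ and $X$ are random so that no fixed disturbance can make the switching transients large on average. The next lemma, proved in the Appendix, makes this precise.

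\begin{lem}\label{lem_round}
Let Assumption \ref{ass_modes} hold. Fix $\xi_0$, $d$ and all draws made before a round that starts at $s$. Then $\phi_1\ge\phi_1(s)-b\Delta$ throughout the round. If the round is completed, then $\phi_1(s)-\phi_1(s^+)\le Y$ for a function $Y$ of $(I,\Lambda,X)$ with $|Y|\le b\Delta$ and $\EE Y\le-a\Delta$.
\end{lem}

\section{Main results}
\subsection{$\Lp$-gain performance with permanent enlargement}

\begin{thm}\label{thm_design}
Let Assumption \ref{ass_modes} hold and $\mu_d>\bar\mu$. The mechanism of Section \ref{sec_etm} is admissible at level $\mu_d$ with zero bias. For every seed, $\xi_0$ and $d\in\Lp$ we have $\sup_t\|\chi(t)\|\le C(\|\xi_0\|+\|d\|_p)$ and $\chi(t)\to0$. If $(\xi_0,d)=(0,0)$, there are no events. For every other $(\xi_0,d)$, with probability at least $\theta$ the slow mode runs forever after some finite time.
\end{thm}

\begin{proof}
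All events are ticks, so they are at least $\tau_m$ apart. If $(\xi_0,d)=(0,0)$, the safe mode runs forever and $\chi\equiv0$ by Assumption \ref{ass_modes}(i). Otherwise $t^*<\infty$, and $\Delta>0$ does not depend on the seed.

We first prove (\ref{gain}). During the initialization, Assumption \ref{ass_modes}(iii) gives $\phi_1(t)\ge\|\xi_0\|^p+4aE(0,t)$. Hence $\phi_1\ge\phi^\circ$ at the first decision time. Every round starts with $\phi_1\ge\phi^\circ/2$, so Lemma \ref{lem_round} and (\ref{Delta}) give $\phi_1\ge\phi^\circ/4$ throughout it, including its end. After a lock, $\phi_1$ drops by at most $c\kappa\Delta\le\phi^\circ/4$. Thus $\phi_1\ge0$ at all times, which is (\ref{gain}) with $\beta(\xi_0)=(c+1)\|\xi_0\|^p$ and $\eta=0$.

Let $U$ be defined like $U_i$ for the actual trajectory. By Assumption \ref{ass_modes}(i), the initialization contributes at most $c(\|\xi_0\|^p+E(0,t))$ to $U(0,t)$. Applying (i) twice shows that a round, or the period after a lock, contributes at most $2c^2(\Delta+E')$, where $E'$ is the energy it has consumed by time $t$. At most $E(0,t)/\Delta$ rounds are completed by time $t$, and $\Delta\le\|\xi_0\|^p+aE(0,t)$ for $t\ge t^*$. Therefore $U(0,t)\le C(\|\xi_0\|^p+E(0,t))$. This gives (\ref{internal}), the uniform bound and the convergence of $\chi$.

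It remains to estimate the probability. Let $Y_j$ be the variable of Lemma \ref{lem_round} if round $j$ is started and completed, and let $Y_j=0$ otherwise. For fixed $(\xi_0,d)$, which case occurs is determined by the draws of the earlier rounds, and $Y_j=0$ for $j>\|d\|_p^p/\Delta$. Hoeffding's lemma \cite{Hoeffding} gives $\EE e^{\lambda Y}\le\exp(\lambda\EE Y+\lambda^2b^2\Delta^2/2)$ whenever $|Y|\le b\Delta$. For $\lambda=2a/(b^2\Delta)$ and $\EE Y\le-a\Delta$ this is at most $1$. Successive conditioning yields $\EE\exp(\lambda\sum_jY_j)\le1$. A lock implies $\sum_jY_j>\phi^\circ/2$, so
\[
\PP(\text{lock})\le\exp\Big(-\frac{a\phi^\circ}{b^2\Delta}\Big)\le\zeta .
\]
Let $\Omega_j$ be the set of seeds for which round $j$ is started and never ends. These sets are disjoint, and their union is the set on which there is no lock. Each $\Omega_j$ is determined by the draws before round $j$, so it is independent of the draw $I$ of that round. The slow mode therefore runs forever with probability at least
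\[
(\theta+\zeta)\sum_j\PP(\Omega_j)\ge(\theta+\zeta)(1-\zeta)\ge\theta .\qedhere
\]
\end{proof}

We now apply this to the emulation of a given feedback $u=\gamma(\xi)$. The inequalities below are those of \cite[Assumption 1]{GM}. The global bounds in the first sentence are additional.

\begin{assumption}\label{ass_GM}
The maps $f,h,\gamma$ are globally Lipschitz and vanish at the origin, $g$ is bounded, and $\rho=0$. There are continuously differentiable $V_s,V_c\ge0$ and positive $\mu,c_1,\dots,c_4$ such that
\begin{align*}
\nabla V_s(\xi)\cdot\big(f(\xi,d)+g(\xi)\gamma(\xi+\varepsilon)\big)&\le-c_1\|\xi\|^p+c_2\|\varepsilon\|^p+c_3\|d\|^p,\\
\nabla V_c(\xi)\cdot\big(f(\xi,d)+g(\xi)\gamma(\xi)\big)&\le\mu^p\|d\|^p-\|z\|^p,
\end{align*}
together with $V_s(\xi),V_c(\xi)\le c_4\|\xi\|^p$ and $\|\nabla V_c(\xi)\|\le c_4\|\xi\|^{p-1}$.
\end{assumption}

\begin{cor}\label{cor_nl}
Under Assumption \ref{ass_GM} there are $\bar\tau,L>0$ such that, for all $\tau\le\bar\tau$ and all $\mu_d>\mu$,
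\[
\Theta_\tau(\mu_d)\ge\min\Big\{1,\frac{\mu_d^p-\mu^p}{L\tau}\Big\}.
\]
This remains true if only zero-bias designs that set $u=\gamma(\xi)$ at each event are allowed.
\end{cor}
The proof is in the Appendix. The range of $\tau$ does not shrink as $\mu_d$ approaches the analog level $\mu$; only the guaranteed probability does.

\subsection{The optimal probability for linear plants}
From now on the plant is
\begin{equation}\label{lti}
\dot\xi=A\xi+Bu+B_dd,\qquad z=C_z\xi .
\end{equation}
Then $\ell=\ell(\chi)$ is the $p$-th power of a seminorm.

\begin{assumption}\label{ass_lti}
$1<p<\infty$. If $\tau<\infty$, there is $K$ such that $e^{A\tau}+\int_0^\tau e^{At}dt\,BK$ is Schur. If $\tau=\infty$, then $A$ is Hurwitz.
\end{assumption}

A \emph{law} is a map $d\mapsto v$ on $\Lp$, not necessarily linear, with two properties. First, $v|_{[0,t]}$ is determined almost everywhere by $d|_{[0,t]}$ for every $t$. Second, the zero-state solution $x$ of $\dot x=Ax+Bv+B_dd$ satisfies $\|(x,v)\|_p\le C\|d\|_p$. The cost of a law is $\mathcal J_v(d)=\int_0^\infty\ell(x,v)$. A law is \emph{slow} if $v$ is constant on each $[k\tau,(k+1)\tau)$, with a value determined by $d|_{[0,k\tau]}$. For $\tau=\infty$, slow means $v=0$. Slow laws exist under Assumption \ref{ass_lti}. For $\theta\in[0,1]$ define
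\begin{equation}\label{Gamma}
\Gamma_\tau(\theta)^p=\inf_{v_0,v_1}\ \sup_{d\ne0}\ \frac{\theta\mathcal J_{v_0}(d)+(1-\theta)\mathcal J_{v_1}(d)}{\|d\|_p^p},
\end{equation}
where $v_0$ ranges over the slow laws and $v_1$ over all laws. This is an optimal gain problem for two copies of the plant driven by the same disturbance. It involves no triggering and no randomness. The value $\mu_c=\Gamma_\tau(0)$ is the optimal analog gain. The value $\mu_\tau=\Gamma_\tau(1)$ is the optimal gain with period $\tau$, or the open-loop gain if $\tau=\infty$. The following lemma is proved in the Appendix.

\begin{lem}\label{lem_convex}
Under Assumption \ref{ass_lti}, $\Gamma_\tau^p$ is convex, nondecreasing and continuous on $[0,1]$, and
\begin{equation}\label{sandwich}
\theta\mu_\tau^p\le\Gamma_\tau(\theta)^p\le\theta\mu_\tau^p+(1-\theta)\mu_c^p .
\end{equation}
\end{lem}

Let $N_\tau(t)$ be the number of extra events up to time $t$. Our main result is the following.

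\begin{thm}\label{thm_exact}
Consider (\ref{lti}) under Assumption \ref{ass_lti}, and let $\theta\in(0,1)$.
\begin{itemize}
\item[(a)] If $\mu_d>\Gamma_\tau(\theta)$, there is a zero-bias design, admissible at level $\mu_d$, that for every $\xi_0$ and $d\in\Lp$ has finitely many extra events with probability at least $\theta$.
\item[(b)] If $\mu_d<\Gamma_\tau(\theta)$, then for every design admissible at level $\mu_d$ there is $d\in\Lp$, with $d(t)\to0$ and $\|d\|_\infty$ as small as desired, such that for $\xi_0=0$
\[
\PP\Big(\limsup_{t\to\infty}N_\tau(t)/t>0\Big)\ge1-\theta .
\]
\end{itemize}
Consequently, for every $\mu_d>\mu_c$,
\begin{equation}\label{formula}
\Theta_\tau(\mu_d)=\max\{\theta\in[0,1]:\ \Gamma_\tau(\theta)\le\mu_d\}.
\end{equation}
\end{thm}

Thus the value in (\ref{formula}) is the same with or without bias. It is also unchanged if the extra events only need to have zero asymptotic rate.

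Part (b) rests on two lemmas. A \emph{response} on $[0,T]$ consists of a probability space of seeds, a random initial value $\chi(0)$ and, for each bounded $d$, a random right-continuous piecewise constant input starting from $u(0)$. The initial value does not depend on $d$, the value $u(t)$ is determined by the seed and $d|_{[0,t]}$, and the jumps are at least $\tau_m$ apart. The first lemma, proved in the Appendix, says that finitely many test signals expose every response.

\begin{lem}\label{lem_test}
Let Assumption \ref{ass_lti} hold, $\theta\in(0,1)$, $0<\mu'<\Gamma_\tau(\theta)$ and $\nu,\tau_m>0$. Put $\ell_\nu=\ell+\nu\|\chi\|^p$. There are $\alpha>0$, a time $T>0$ (a multiple of $\tau$ if $\tau<\infty$) and a finite set $\mathcal D$ of bounded signals on $[0,T]$ with the following property. For every response and every measurable set $S$ of seeds with $\PP(S)\ge\theta$, some $d\in\mathcal D$ satisfies at least one of
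\begin{itemize}
\item[(A)] $\PP\big(S\cap\{\text{there is an extra event in }(0,T)\}\big)\ge\alpha$,
\item[(B)] $\EE\int_0^T\ell_\nu\ge(\mu')^pE(0,T)+\alpha$.
\end{itemize}
\end{lem}

The second lemma shows how to concatenate infinitely many tests with finite energy. We call $[nT,(n+1)T)$ \emph{window} $n$.

\begin{lem}\label{lem_stage}
Let $\delta>0$ and let $\mathcal D$ be a finite set of bounded signals on $[0,T]$. Suppose $d$ is built window by window, in consecutive nonempty stages $k=1,2,\dots$. Stage $k$ starts at window $n_k$, with $n_1=0$, and uses only translates of signals in $\delta_k\mathcal D$, where $\delta_k^p=2^{-k}\delta^p/(n_k+1)$. Suppose that a sequence $H(n)$ with $H(0)=0$ is bounded above and that, for constants $\alpha',C>0$,
\begin{equation}\label{drift}
H(n)-H(n_k)\ge\delta_k^p\big(\alpha'(n-n_k)-C(n_k+1)\big)
\end{equation}
whenever windows $n_k,\dots,n-1$ belong to stage $k$. Then every stage is finite, $d\in\Lp$, $d(t)\to0$ and $\|d\|_\infty\le\delta\max_{d'\in\mathcal D}\|d'\|_\infty$.
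\end{lem}
\begin{proof}
Let $m_k$ be the number of windows of stage $k$ among the first $n$ windows. Summing (\ref{drift}) over the stages gives $\alpha'\sum_k\delta_k^pm_k\le\sup H+C\delta^p$ for every $n$. Hence each stage is finite and the total energy is finite. The other claims follow from $\delta_k\le\delta$ and $\delta_k\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_exact}]
\emph{(a)} Choose $\Gamma_\tau(\theta)<\mu'<\bar\mu<\mu_d$, and laws $v_0,v_1$ for which the supremum in (\ref{Gamma}) is at most $(\mu')^p$. By convexity, the law $v_2=\theta v_0+(1-\theta)v_1$ satisfies $\mathcal J_{v_2}(d)\le(\mu')^p\|d\|_p^p$. We turn these laws into modes on a clock $\tau_m\le1$, which divides $\tau$ if $\tau<\infty$. The constants $C$ below do not depend on $\tau_m$ or $s$.

To start mode $i$ at time $s$, apply the law $v_i$ to $d_s=d\one_{[s,\infty)}$. The resulting signals $(x,v)$ vanish before $s$. For $i=0$ put $\bar v=v$. For $i=1,2$ let $\bar v$ be, on each clock interval, the mean of $v$ over the preceding clock interval, with $v=0$ at negative times. In all cases $\bar v$ vanishes until the first tick after $s$, and $\|\bar v\|_p\le\|v\|_p$. The integral $w(t)=\int_0^t(\bar v-v)$ telescopes, so $\|w(t)\|\le\int_{t-2\tau_m}^t\|v\|$. Hence
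\[
\|w\|_p\le2\tau_m\|v\|_p\le C\tau_m\|d_s\|_p .
\]
The mode applies $u=\bar v+r$, where $r$ is generated with the auxiliary state
\[
\dot y=Ay+Br+ABw,\qquad y(s)=\xi(s).
\]
If $\tau<\infty$, then $r=u(s)$ until the first point of $\tau\mathbb{Z}$ after $s$, and afterwards $r=Ky(k\tau)$ on $[k\tau,(k+1)\tau)$. If $\tau=\infty$, then $r=u(s)$ until the first tick after $s$, and afterwards $r=0$. By Assumption \ref{ass_lti} this linear system is exponentially stable, so the $\Lp[s,\infty)$ norm of $(y,r)$ is at most $C(\|\chi(s)\|+\|w\|_p)$.

Differentiation shows that $\xi=x+Bw+y$ on $[s,\infty)$. Therefore $\chi=(x,\bar v)+(Bw+y,r)$, and Minkowski's inequality gives
\[
J_i(s,\infty)^{1/p}\le\mathcal J_{v_i}(d_s)^{1/p}+C\big(\|\chi(s)\|+\tau_m\|d_s\|_p\big).
\]
Hence, for each $\epsilon>0$,
\[
J_i(s,\infty)\le(1+\epsilon)\mathcal J_{v_i}(d_s)+C_\epsilon\big(\|\chi(s)\|^p+\tau_m^p\|d_s\|_p^p\big).
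\]
Take first $\epsilon$ and then $\tau_m$ small. By Remark \ref{rmk_check}, Assumption \ref{ass_modes} holds with $\theta$, $\bar\mu$ and some $c$. Mode $0$ has at most one extra event, so (a) follows from Theorem \ref{thm_design}.

\emph{(b)} Take $\xi_0=0$. Choose $\nu>0$ so small that $(\mu')^p=\mu_d^p+\nu\bar c<\Gamma_\tau(\theta)^p$. Let $\alpha,T,\mathcal D$ be given by Lemma \ref{lem_test} for the $\tau_m$ of the design. However $d$ is chosen on the first $n$ windows, (\ref{gain}) and (\ref{internal}) give
\[
H(n):=\EE\int_0^{nT}\ell_\nu-(\mu')^pE(0,nT)\le(1+\nu\bar c)\eta .
\]
Put $b'=\alpha+(\mu')^p\max_{d'\in\mathcal D}\int_0^T\|d'\|^p$ and $\varrho=\alpha^2/(2b')$. Let $Z_j$ be the indicator of an extra event in $(jT,(j+1)T)$.

We build $d$ as in Lemma \ref{lem_stage}. In stage $k$, once $d$ is defined up to time $nT$, let
\[
S_n=\Big\{\omega:\ \sum_{j=n_k}^{n-1}Z_j\le\varrho n\Big\}.
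\]
If $\PP(S_n)<\theta$, the stage ends and $n_{k+1}=n$. This cannot happen for $n=n_k$. Otherwise, consider the behaviour of the design on window $n$, with time shifted by $nT$ and all signals divided by $\delta_k$. By linearity of the plant this is a response. Apply Lemma \ref{lem_test} to it with $S=S_n$, and use $\delta_k$ times the resulting test on window $n$. The choice depends on the design but not on the seed.

For every seed,
\[
\sum_{j=n_k}^{n-1}\one_{S_j}Z_j\le\varrho n+1,
\]
as one sees by using the definition of $S_j$ at the last nonzero term. Taking expectations, at most $(\varrho n+1)/\alpha$ of the windows $n_k,\dots,n-1$ satisfy (A). Each of these changes $H$ by at least $(\alpha-b')\delta_k^p$. Each of the others satisfies (B) and raises $H$ by at least $\alpha\delta_k^p$. Hence
\[
H(n)-H(n_k)\ge\delta_k^p\Big(\alpha(n-n_k)-\frac{b'(\varrho n+1)}{\alpha}\Big)
=\delta_k^p\Big(\frac\alpha2(n-n_k)-\frac\alpha2n_k-\frac{b'}\alpha\Big),
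\]
which implies (\ref{drift}). By Lemma \ref{lem_stage}, every stage ends and $d$ has the stated properties, since $\delta$ is arbitrary.

By the rule for ending a stage, $\PP(N_\tau(n_{k+1}T)>\varrho n_{k+1})>1-\theta$ for every $k$. The reverse Fatou lemma shows that, with probability at least $1-\theta$, this happens for infinitely many $k$. In that case $\limsup N_\tau(t)/t\ge\varrho/T$.

Finally, let $\theta^*$ be the right side of (\ref{formula}). By Lemma \ref{lem_convex} and $\Gamma_\tau(0)<\mu_d$, we have $\Gamma_\tau(\theta)<\mu_d$ for $\theta<\theta^*$ and $\Gamma_\tau(\theta)>\mu_d$ for $\theta>\theta^*$. So (a) and (b) give (\ref{formula}).
\end{proof}

\begin{cor}\label{cor_lin}
Consider (\ref{lti}) under Assumption \ref{ass_lti}.
\begin{itemize}
\item[(i)] If $\mu_d<\mu_\tau$, every deterministic design admissible at level $\mu_d$ has $\limsup N_\tau(t)/t>0$ for $\xi_0=0$ and some $d\in\Lp$ that tends to zero. In contrast, $0<\Theta_\tau(\mu_d)<1$ whenever $\mu_c<\mu_d<\mu_\tau$.
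\item[(ii)] If $\rho=0$, $B_d=BF$ for some matrix $F$, and $\mu_\tau>0$, then for all $\mu_d>0$
\[
\Theta_\tau(\mu_d)=\min\{1,(\mu_d/\mu_\tau)^p\}.
\]
\end{itemize}
\end{cor}
\begin{proof}
(i) By (\ref{sandwich}), Theorem \ref{thm_exact}(b) applies for $\theta$ near $1$. For a deterministic design, a positive probability equals one. The second claim follows from (\ref{formula}) and the continuity of $\Gamma_\tau$. (ii) The law $v=-Fd$ gives $x=0$. Thus $\mu_c=0$, and the two bounds in (\ref{sandwich}) coincide.
\end{proof}

\begin{rmk}
For $p=2$, $\rho>0$, $\tau=\infty$ and $0<\theta<1$, problem (\ref{Gamma}) is a standard full-information $\mathcal H_\infty$ problem. Let $\mathcal A=\mathrm{diag}(A,A)$, $\mathcal B=[0;B]$, $\mathcal B_d=[B_d;B_d]$ and $\mathcal Q=\mathrm{diag}(\theta C_z^{\mathsf T}C_z,(1-\theta)C_z^{\mathsf T}C_z)$. By \cite{DGKF,BB}, $\Gamma_\infty(\theta)<\mu_d$ if and only if
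\[
\mathcal A^{\mathsf T}P+P\mathcal A+\mathcal Q+P\Big(\frac{\mathcal B_d\mathcal B_d^{\mathsf T}}{\mu_d^2}-\frac{\mathcal B\mathcal B^{\mathsf T}}{(1-\theta)\rho}\Big)P=0
\]
has a stabilizing solution $P\ge0$. So $\Theta_\infty(\mu_d)$ can be found by bisection on $\theta$.
\end{rmk}

\subsection{Inter-event times not tied to a grid}
The lower bounds above also hold for $\Theta_\tau^{\rm free}$. The proof of Lemma \ref{lem_test} does not carry over, since an average of inputs whose jumps are $\tau$ apart need not have that property. A direct argument gives the following. Let $G(T)$ be the $\Lp[0,T]$-induced norm of the map $d\mapsto z$ of (\ref{lti}) with $u=0$ and $\xi_0=0$.

\begin{thm}\label{thm_free}
For the plant (\ref{lti}) with $1\le p<\infty$, $\tau<\infty$ and $G(\tau/8)>0$,
\[
\Theta_\tau^{\rm free}(\mu_d)\le4\Big(\frac{\mu_d}{G(\tau/8)}\Big)^p .
\]
\end{thm}
\begin{proof}
We may assume that the right side is below $1$. Let $\theta<1$ exceed it, and put $T=\tau/8$. There is a bounded $d^\circ$ on $[0,T]$, of unit energy, whose uncontrolled output $z^\circ$ satisfies $Q:=\int_0^T\|z^\circ\|^p>4\mu_d^p/\theta$. Fix an admissible design and $\xi_0=0$. Then $H(n):=\EE J(0,nT)-\mu_d^pE(0,nT)\le\eta$.

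We use Lemma \ref{lem_stage} with $\mathcal D=\{d^\circ,-d^\circ\}$. In stage $k$, let $S_n$ be the set of seeds whose events in $(n_kT,nT]$ are pairwise at least $\tau$ apart. These sets decrease with $n$. The stage ends at the first $n$ with $\PP(S_n)<\theta$. Let $Z_n$ be the indicator of an event in $(nT,(n+1)T]$.

If one of $\pm\delta_kd^\circ$ on window $n$ gives $\PP(Z_n=1\mid S_n)\ge1/4$, use it and call the window \emph{active}. Otherwise, with probability at least $\theta/2$ there is no event under either sign. For such seeds the two outputs satisfy $z^+-z^-=2\delta_kz^\circ$, so by convexity their mean cost is at least $Q\delta_k^p$. Hence one of the signs gives an expected cost of at least $\theta Q\delta_k^p/2$, and we use it.

Split the stage into groups of eight windows, and consider a complete group $j,\dots,j+7$. Any two events in $(jT,(j+8)T]$ are less than $\tau$ apart. Therefore
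\[
\sum_{i=j}^{j+7}\one_{S_i}Z_i\le2\,\one_{S_j}-\one_{S_{j+8}} .
\]
If five or more of these windows are active, taking expectations gives $\frac54\PP(S_{j+8})\le2\PP(S_j)-\PP(S_{j+8})$, that is, $\PP(S_{j+8})\le\frac89\PP(S_j)$. A stage contains at most $1+\ln(1/\theta)/\ln(9/8)$ such groups. Every other complete group raises $H$ by at least $(2\theta Q-8\mu_d^p)\delta_k^p>0$, and no window lowers $H$ by more than $\mu_d^p\delta_k^p$. This proves (\ref{drift}).

So all stages end and $d\in\Lp$. Each stage contains an inter-event time shorter than $\tau$ with probability greater than $1-\theta$. By the reverse Fatou lemma, there are infinitely many such times with probability at least $1-\theta$. Hence $\Theta_\tau^{\rm free}(\mu_d)\le\theta$.
\end{proof}

\subsection{Comparison with existing results}

$\bullet$ \cite{GM,GMlocal}: There the enlargement holds on a prescribed initial interval. Here it holds on a final half-line, whose starting point depends on the disturbance and is not known to the controller. These works also aim to avoid the nearly periodic sampling that time-regularization produces near the origin. Corollary \ref{cor_lin}(i) with $\tau=\infty$ limits how far this can go. If a deterministic admissible design improves on the open-loop gain of a stable linear plant, it keeps a positive upper event rate under some vanishing disturbance. The proof uses admissibility only for $\xi_0=0$ and small $\|d\|_\infty$, so a semi-global MIET as in \cite{Borgers,GM} suffices.

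$\bullet$ \cite{AH}: This is the closest earlier work. It gives a deterministic obstruction for $p=2$ and zero bias in discrete time, with a sharp rate and no grid. It also builds the disturbance by probing the known policy. Corollary \ref{cor_lin}(i) is a counterpart for $1<p<\infty$ and any bias, and does not imply that result. The main new points here are that randomization escapes such an obstruction with no weakening of the gain guarantee, and that (\ref{formula}) measures exactly how far it does.

$\bullet$ \cite{Girard,Balaghi,OC}: Storing unused performance in a dynamic variable, as $\phi_1$ does, is an established idea. Here the variable protects against an unlucky sequence of draws.

$\bullet$ \cite{RS,Komm}: Guessing at random that a process has made its last move is reminiscent of the fireworks argument of computability theory \cite{RS}. Restarts with fresh randomness are used in \cite{Komm} to pass from expected to high-probability guarantees for online algorithms.

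\section{Examples}
\subsection{Integrator chains}
Let $z^{(m)}=u+d$, with state $(z,\dots,z^{(m-1)})$, $\rho=0$ and $1<p<\infty$. The sampled plant is controllable, so Assumption \ref{ass_lti} holds for every finite $\tau$. A slow law vanishes on $[0,\tau)$, so $\mu_\tau\ge G(\tau)>0$. Rescaling time shows that $\mu_\tau$ and $G(\tau)$ are both proportional to $\tau^m$. Define $\tau_d$ by $\mu_{\tau_d}=\mu_d$. This is the limiting period at which periodic control can meet the specification. Corollary \ref{cor_lin}(ii) and Theorem \ref{thm_free} give, for $\tau\ge\tau_d$,
\[
\Big(\frac{\tau_d}{\tau}\Big)^{mp}=\Theta_\tau(\mu_d)\le\Theta_\tau^{\rm free}(\mu_d)\le C_{m,p}\Big(\frac{\tau_d}{\tau}\Big)^{mp}.
\]
For a single integrator and $p=2$, the optimal probability of ending on a grid of twice the limiting period is exactly $1/4$. No deterministic admissible design ends on that grid for every disturbance.

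\subsection{Stopping the events}
Let $p=2$, $\tau=\infty$, $0\le\upsilon<1$, and
\[
\dot\xi_1=-\xi_1+u+d_1,\qquad\dot\xi_2=-\xi_2+\upsilon d_2,\qquad z=\xi .
\]
The open-loop gain is $1$. We claim that
\[
\Gamma_\infty(\theta)^2=\max\Big\{\upsilon^2,\ \frac{\theta+\rho}{1+\rho}\Big\}.
\]
The law $v_1=-d_1/(1+\rho)$ gives the upper bound. For the lower bound, the uncontrolled channel gives $\upsilon^2$. In the first channel, let $\psi\in(0,1]$ be the squared modulus of the open-loop frequency response. At each frequency, the Fourier transforms satisfy
\[
\psi|\hat d_1+\hat v_1|^2+\rho|\hat v_1|^2\ge\frac{\rho\psi}{\rho+\psi}|\hat d_1|^2 .
\]
Concentrating $\hat d_1$ near frequency zero, where $\psi=1$, gives $\theta+(1-\theta)\rho/(1+\rho)$ and proves the claim. By (\ref{formula}),
\[
\Theta_\infty(\mu_d)=(1+\rho)\mu_d^2-\rho\qquad\text{for }\mu_c<\mu_d\le1 .
\]
Take $\rho=0$ and $\upsilon=0.9$, so that $\mu_c=0.9$. The loop can then guarantee a gain arbitrarily close to the analog optimum and still, for each $\mathcal L_2$ disturbance, stop transmitting for good with probability at least $0.81$.

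\section{Conclusion}
Under a guaranteed $\Lp$-gain, randomization allows the inter-event times to be enlarged permanently, with a guaranteed probability, even when slow sampling alone violates the gain. For linear plants under Assumption \ref{ass_lti}, the optimal probability of ending on a periodic grid, or in silence, is given by (\ref{formula}). The constants of the mechanism were chosen for the proof and are conservative. The exact value of $\Theta_\tau^{\rm free}$ and the converse for $p=1$ remain open. So does the case of noisy output measurements, where the past disturbance is not available.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem_round}]
Since $\|\chi(s)\|^p\le\kappa\Delta\le\Lambda$, Assumption \ref{ass_modes}(i) gives
\begin{equation}\label{cap}
U_I(s,t)+J_I(s,t)\le2c\Lambda\qquad\text{whenever }E(s,t)\le\Lambda .
\end{equation}
After $\hat t$, Assumption \ref{ass_modes}(iii) limits the further drop of $\phi_1$ to $c\|\chi(\hat t)\|^p\le cU_I(s,\hat t)$. The total drop is therefore at most $2c^2\Lambda\le b\Delta$.

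Now suppose that the round is completed. Put $\bar E=\min\{E(s,\bar t),2^M\Delta\}$. It depends on the draws only through $X$, and $\Delta\le\bar E\le E(s,s^+)$. From (iii) and $\mu_d^p=\bar\mu^p+4a$ we obtain
\[
\phi_1(s)-\phi_1(s^+)\le Y:=\big[J_I(s,\hat t)-(\bar\mu^p+a)E(s,\hat t)\big]+c\|\chi_I(\hat t)\|^p-3a\bar E .
\]
By (\ref{cap}), $-\mu_d^p2^M\Delta\le Y\le2c^22^M\Delta$, so $|Y|\le b\Delta$.

The time $\hat t$ is independent of $I$. Given $\hat t$, items (i) and (ii) bound the expectation of $J_I(s,\hat t)$ by
\[
\theta J_0+(1-\theta)J_1+\zeta J_0\le(\bar\mu^p+a)E(s,\hat t)+2c\kappa\Delta .
\]
So the bracket has expectation at most $a\Delta/2$.

We split the term $c\|\chi_I(\hat t)\|^p$ into two cases. Given $X$, the possible values of $\Lambda$ not exceeding $\bar E$ add up to at most $2\bar E$. By (\ref{cap}), the case $\Lambda\le\bar E$ thus contributes at most $4c^2\EE\bar E/M\le a\EE\bar E$ to the expectation.

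In the case $\Lambda>\bar E$ we have $E(s,\bar t)<\Lambda$ and $\hat t=\bar t$. Given $(I,\Lambda)$, the possible values of $\bar t$ lie in distinct intervals $[k,k+1)$, and each has probability $1/W$. By (\ref{cap}), the sum of $\|\chi_I(\bar t)\|^p$ over the values with $E(s,\bar t)<\Lambda$ is at most $2c\Lambda$. This case contributes at most $2^{M+1}c^2\Delta/W\le a\Delta/2$.

Altogether, $\EE Y\le a\Delta-2a\EE\bar E\le-a\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_nl}]
For $\sigma\le1$, consider the mode that sets $u=\gamma(\xi)$ at the points of $\sigma\mathbb{Z}$ later than $s$, the first of which is $s'$. Solutions exist for all time because the dynamics grow at most linearly. In this proof signal norms are taken over $[s,t]$, the constants $C$ do not depend on $\sigma$, and $R=\|d\|_p+\|\chi(s)\|$.

Let $\varepsilon$ be the last sampled state minus the current state, with $\xi(s)$ serving as the sampled state on $[s,s')$. Between samples,
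\[
\|\dot\varepsilon\|\le C\big(\|\varepsilon\|+\|\xi\|+\|d\|+\|\chi(s)\|\one_{[s,s')}\big).
\]
Since $\varepsilon$ vanishes at $s$ and at each sample, the inequalities of Gronwall and H\"older give, as in \cite[Lemma 5]{GM},
\[
\|\varepsilon\|_p\le C\sigma(\|\xi\|_p+R).
\]
Gronwall's inequality also gives $\|\xi\|\le CR$ on $[s,\min\{s',t\}]$. Integrating the inequality for $V_s$ over $[s',t]$, if $t>s'$, we find $\|\xi\|_p^p\le CR^p+C\sigma^p\|\xi\|_p^p$. Hence there is $\bar\tau\le1$ such that $\|\xi\|_p\le CR$ for all $\sigma\le\bar\tau$. The same bound follows for $u$, $\dot\xi$ and $z$, and
\[
\|u-\gamma(\xi)\|_p\le C\big(\sigma\|d\|_p+\|\chi(s)\|\big).
\]
Next, $\dot V_c\le\mu^p\|d\|^p-\|z\|^p+C\|\xi\|^{p-1}\|u-\gamma(\xi)\|$. By H\"older's inequality, the integral of the last term is at most $C\sigma(\|d\|_p+\|\chi(s)\|/\sigma)^p$. Therefore
\[
J(s,t)\le(\mu^p+L\sigma)E(s,t)+C_\sigma\|\chi(s)\|^p,
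\]
with $L>0$ independent of $\sigma$.

Let $\theta\in(0,1)$ satisfy $L\theta\tau<\mu_d^p-\mu^p$. Use $\sigma=\tau$ for mode $0$, and $\sigma=\tau_m=\tau/n$ for modes $1$ and $2$, with $n$ a positive integer. By Remark \ref{rmk_check}, Assumption \ref{ass_modes} holds with $\bar\mu^p=\mu^p+L(\theta\tau+\tau_m)$. This is below $\mu_d^p$ for large $n$, and Theorem \ref{thm_design} applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_convex}]
The laws and the slow laws form convex sets, and $\mathcal J_v(d)$ is convex in $v$. Let $\theta=\lambda\theta'+(1-\lambda)\theta''\in(0,1)$ with $\lambda\in[0,1]$. Given pairs $(v_0',v_1')$ and $(v_0'',v_1'')$, put
\[
v_0=\frac{\lambda\theta'v_0'+(1-\lambda)\theta''v_0''}{\theta},\qquad
v_1=\frac{\lambda(1-\theta')v_1'+(1-\lambda)(1-\theta'')v_1''}{1-\theta}.
\]
Jensen's inequality then shows that $\Gamma_\tau^p$ is convex, which gives the upper bound in (\ref{sandwich}). The lower bound follows by dropping $\mathcal J_{v_1}$ from (\ref{Gamma}). For any pair, the law $\theta v_0+(1-\theta)v_1$ shows that $\Gamma_\tau(0)\le\Gamma_\tau(\theta)$. A finite convex function on $[0,1]$ that is minimal at $0$ is nondecreasing, and is continuous on $[0,1)$. Continuity at $1$ follows from (\ref{sandwich}).
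\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_test}]
Suppose that the lemma is false. We construct a pair of laws for which the supremum in (\ref{Gamma}) is at most $(\mu')^p$.

Consider indices $(n,\mathcal F)$, where $n\ge1$ is an integer and $\mathcal F=-\mathcal F$ is a finite subset of $\Lp$. Put $T=n\tau$, or $T=n$ if $\tau=\infty$, and $d^n=d\,\one_{\{\|d\|\le n\}}\one_{[0,T]}$. For each index there are a response and a set $S$ with $\PP(S)\ge\theta$ such that, with $\alpha=1/n$, both (A) and (B) fail for every test $d^n$, $d\in\mathcal F$.

\emph{Removing the initial value.} For $d\in\mathcal F$, let $\chi^\pm=(\xi^\pm,u^\pm)$ be the trajectories under $\pm d^n$, and put $\tilde\chi=(\tilde\xi,\tilde u)=(\chi^+-\chi^-)/2$. For every seed, $\tilde\chi$ solves (\ref{lti}) with disturbance $d^n$ and $\tilde\chi(0)=0$. Since $\ell_\nu$ is even and convex and (B) fails,
\[
\EE\int_0^T\ell_\nu(\tilde\chi)\le(\mu')^p\|d\|_p^p+1/n .
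\]

\emph{Averaging over the seeds.} Put $q=\theta\one_S/\PP(S)$, so that $0\le q\le1$ and $\EE q=\theta$. On $[0,T)$ define
\[
(x_0,v_0)=\frac{\EE[q\tilde\chi]}{\theta},\qquad(x_1,v_1)=\frac{\EE[(1-q)\tilde\chi]}{1-\theta}.
\]
All signals are extended by zero beyond $[0,T)$. On $[0,T)$, both pairs solve (\ref{lti}) from the zero state with disturbance $d^n$. They depend causally on $d\in\mathcal F$, because $q$ does not depend on $d$. By Jensen's inequality,
\begin{equation}\label{jensen}
\theta\int_0^\infty\ell_\nu(x_0,v_0)+(1-\theta)\int_0^\infty\ell_\nu(x_1,v_1)\le(\mu')^p\|d\|_p^p+1/n .
\end{equation}

\emph{The signal $v_0$ is nearly slow.} If $\tau<\infty$, let $\hat u=\tilde u(k\tau)$ on $[k\tau,(k+1)\tau)$ for $0\le k<n$. If $\tau=\infty$, let $\hat u=0$. For finite $\tau$ and $1\le k<n$, the input $u^\pm$ keeps its value $u^\pm(k\tau)$ on a subinterval of $[(k-1)\tau,(k+1)\tau]$ of length at least $\min\{\tau_m,\tau\}$. Together with $\tilde u(0)=0$, this gives $\|\hat u\|_p\le C(\|u^+\|_p+\|u^-\|_p)$. Since (B) fails, $\EE\|\tilde u-\hat u\|_p^p\le C_d$, where $C_d$ depends on $d$ but not on the index.

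Let $S'$ be the set of seeds in $S$ that have an extra event in $(0,T)$ under $d^n$ or under $-d^n$. Since (A) fails, $\PP(S')\le2/n$. On $S\setminus S'$ we have $\tilde u=\hat u$. Put $\hat v_0=\EE[q\hat u]/\theta$. The inequalities of Minkowski and H\"older give
\begin{equation}\label{close}
\|v_0-\hat v_0\|_p\le\theta^{-1}\EE\big[\one_{S'}\|\tilde u-\hat u\|_p\big]\le\theta^{-1}(2/n)^{1-1/p}C_d^{1/p}.
\end{equation}
For finite $\tau$, the signal $\hat v_0$ is constant on each $[k\tau,(k+1)\tau)$, with a value determined by $d|_{[0,k\tau]}$. For $\tau=\infty$ it is zero.

\emph{Passing to the limit.} Order the indices by the size of $n$ and by inclusion of $\mathcal F$. Fix an ultrafilter that contains all tails of this directed set. Each $d\in\Lp$ belongs to $\mathcal F$ on a tail, and there the signals $(x_i,v_i)$ are bounded in $\Lp$ by (\ref{jensen}). Since $1<p<\infty$, closed balls of $\Lp$ are weakly compact, so these signals have weak limits along the ultrafilter. By (\ref{close}), $\hat v_0$ has the same limit as $v_0$. This defines two maps on all of $\Lp$.

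The limits solve the state equation with disturbance $d$, because $d^n\to d$ in $\Lp$ and the solution operator is bounded and linear on every finite horizon. If two disturbances agree on $[0,t]$, their signals $v_i$ agree on $[0,t]$ whenever both disturbances lie in $\mathcal F$, and this equality passes to weak limits. The properties of $\hat v_0$ stated after (\ref{close}) pass to the limit in the same way.

By weak lower semicontinuity, the limits satisfy (\ref{jensen}) without the term $1/n$. As $\nu>0$ and $0<\theta<1$, this gives $\|(x_i,v_i)\|_p\le C\|d\|_p$. Hence both limit maps are laws, the first is slow, and $\Gamma_\tau(\theta)\le\mu'$. This is a contradiction.
\end{proof}

\end{document}
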